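# Computational Limits in Detecting Arbitrary Structures of Ising Model under Partite Planted Clique Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing, from $n\le \mathrm{poly}(d)$ samples, whether the graph of a zero-field ferromagnetic Ising model on $d$ spins is empty or is a hidden copy of a given graph $H$ with coupling $\theta$. Jin, Wang and Lu (2020) proved a lower bound of order $n^{-1/2}$ at high temperature. It covers statistical query algorithms and graphs with fewer than $\sqrt d$ vertices, and it is a factor $\sqrt{\log d}$ below their upper bound.

Assuming the partite planted clique conjecture, we prove a lower bound for all polynomial-time tests and every $H$. If $H$ has $m$ edges and maximum degree $\Delta$, then for each fixed $\varepsilon>0$ detection is hard when
$$\theta\le d^{-\varepsilon}\min\Big\{\frac1{\sqrt n},\ \frac{\sqrt d}{\Delta\sqrt n},\ \frac d{m\sqrt n},\ \frac1\Delta,\ \frac1{\sqrt m}\Big\}.$$
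For $\log d=o(n)$, this is tight up to $d^{o(1)}$ for all dense graphs, and for every graph once $n\ge\min\{d,m+\Delta^2\}$. Under a stronger, low-density form of the conjecture, hardness extends to all $\theta=o(\sqrt{\log d/n})$ when $m+\Delta^2\le d^{-\varepsilon}\min\{n,d\}$. This closes the logarithmic gap in that range. The reduction generates Ising samples by running Markov chains whose couplings it observes only through Gaussian noise.

## 1. Introduction

An Ising model describes the dependence among $d$ binary variables by a graph. A basic task is to decide from samples whether this graph is empty or carries a prescribed structure $H$ on $s$ unknown vertices. Jin, Wang and Lu (2020) studied this task for algorithms that see the data only through a statistical query oracle. They showed that polynomially many queries do not suffice when $\theta\lesssim n^{-1/2}\wedge s^{-1}$, provided that the *vertex overlap ratio*, here of order $d/s^2$, is a positive power of $d$. They also showed that pairwise correlations detect $H$ when $\theta\gtrsim\sqrt{\log d/n}$.

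We ask how far these results can be improved. Can an algorithm with access to the samples do better? Which side of the $\sqrt{\log d}$ gap is correct? What happens for $s\ge\sqrt d$, where the overlap ratio gives no bound? We obtain three results.

1. Under the partite planted clique conjecture, we prove a lower bound for every graph of every size (Theorem 3.1). A test built from three quadratic statistics matches it up to $d^{o(1)}$ for dense graphs, and for all graphs when $n\ge d\wedge(m+\Delta^2)$.
2. Under the low-density conjecture, and for $m+\Delta^2\le d^{-\varepsilon}(n\wedge d)$, no polynomial-time test improves the order of the upper bound $\sqrt{\log d/n}$ (Theorem 3.2).
3. Unconditionally, one Gaussian observation of a high-temperature coupling matrix can be converted efficiently into Ising samples (Theorem 3.6). For cliques, the hardness statement in item 2 is therefore equivalent to a Gaussian hidden clique conjecture (Corollary 3.7).

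The difficulty is that a reduction must output $n$ samples whose joint law is close to an Ising law in total variation, without knowing where the graph is. For a clique the Ising law is a one-parameter mixture of product measures. A general graph has no such description.

We instead run $n$ Markov chains in parallel. Multiplying their current states by one noisy column of the coupling matrix gives all $n$ local fields at a site, and the errors can be made independent Gaussians. A suitable Metropolis rule keeps the Ising law exactly stationary despite these errors. In our regimes a constant number of sweeps is enough, so this step loses only a constant factor in the signal. That is why the logarithm can be resolved.

**Related work.** The closest result is due to Cao, Neykov and Liu (2018). Assuming hardness of sparse PCA, they rule out polynomial-time tests for $\theta\lesssim n^{-1/2-\delta}\wedge s^{-1-\delta}$ with $s$ below $\sqrt d$. Their hard instances are cliques, so for other $H$ their bound concerns the larger alternative of graphs that contain $H$. Our hard instances are exact copies of $H$, and $s$ may be as large as $d$.

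When edges are observed directly, low-degree lower bounds are known for general planted subgraphs (Yu et al., 2024; Elimelech and Huleihel, 2025) and for several Gaussian families (Choi et al., 2026). The first two works identify the role of $m$ and $\Delta$. Reductions producing spiked Gaussian samples appear in Brennan and Bresler (2019), and reductions from Gaussian to non-Gaussian observations in Lou et al. (2025).

We borrow several tools. Gaussian rejection kernels and cloning come from Ma and Wu (2015) and Brennan et al. (2018). The treatment of diagonal entries follows Brennan et al. (2019). Applying a linear map to a partite instance and then restoring white noise follows Brennan and Bresler (2020). The acceptance rule is the penalty method of Ceperley and Dewing (1999). We analyze it by Dobrushin-type arguments, as in Külske (2003) and Dyer et al. (2008).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. Spaces of matrices, when viewed as vector spaces, carry the Frobenius norm. The standard normal density and distribution function are $\phi$ and $\Phi$. All limits are as $d\to\infty$, and $\rho=\sqrt{\log d/n}$.

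## 2. Background

### 2.1. Ising Model and Structure Detection

For a symmetric $d\times d$ matrix $J$ with zero diagonal, let
$$\mathbb P_J(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big),\quad x\in\{\pm1\}^d,\qquad \beta(J)=\max_i\sum_j|J_{ij}|.$$
Let $H=H_d$ have $s\le d$ vertices, none isolated, $m\ge1$ edges and maximum degree $\Delta$. We call $H$ *dense* if $m\ge\gamma s^2$ for a fixed $\gamma>0$. The risk of a test $\psi$ is
$$R_n(\psi)=\mathbb P_0^{\otimes n}(\psi=1)+\max_{A}\mathbb P_{\theta A}^{\otimes n}(\psi=0),$$
where $\theta>0$ and $A$ ranges over the adjacency matrices of copies of $H$ in $[d]$. Throughout the detection results, $n\le d^q$ for an arbitrary constant $q\ge1$.

### 2.2. Computational Model

An *efficient* algorithm is randomized, runs in polynomial time, and may use polynomial-size advice. In particular, it may depend arbitrarily on $H$ and $\theta$. As is customary in average-case reductions, we allow Gaussian sampling and ignore the rounding of real numbers. A problem is *easy* if some efficient test has risk tending to zero. It is *hard* if every efficient test has risk at least $1-o(1)$.

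In the problem $\mathrm{PC}(K,r,p)$ one observes a graph on $K$ known parts of $r$ vertices each. Under the null, all edges appear independently with probability $p$. Under the alternative, one uniform vertex is chosen from each part, and all edges among the chosen vertices are added.

**Conjecture 2.1** (Partite planted clique; Brennan and Bresler, 2020). For every $\gamma>0$, $\mathrm{PC}(K,r,1/2)$ is hard when $r\to\infty$ and $K\le r^{1-\gamma}$.

**Conjecture 2.2** (Low-density form). The same holds for $\mathrm{PC}(K,r,p)$ whenever $p\le1/2$ and $p=r^{-o(1)}$.

Conjecture 2.2 is stronger than the usual assumption, and we use it only for the logarithmic factor. The standard attack guesses about $\log r/\log(1/p)$ clique vertices and passes to their common neighborhood. This takes superpolynomial time when $p=r^{-o(1)}$.

## 3. Main Results

### 3.1. Computational Lower Bounds

**Theorem 3.1** (General lower bound). Assume Conjecture 2.1 and fix $\varepsilon\in(0,1)$. For every sequence of graphs $H$, detection is hard if $\theta\le d^{-\varepsilon}\theta_*$, where
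$$\theta_*=\min\Big\{\frac1{\sqrt n},\ \frac{\sqrt d}{\Delta\sqrt n},\ \frac d{m\sqrt n},\ \frac1\Delta,\ \frac1{\sqrt m}\Big\}.$$

The last two terms are at least $1/s$, the order of the temperature cutoff in Jin et al. (2020). For smaller graphs the loss $d^{-\varepsilon}$ can be removed.

**Theorem 3.2** (Sharp lower bound). Fix $\varepsilon\in(0,1)$ and suppose that $m+\Delta^2\le d^{-\varepsilon}(n\wedge d)$.

(a) Under Conjecture 2.1, detection is hard if $\theta\le c/\sqrt{n\log d}$, where $c=c(\varepsilon,q)>0$.

(b) Under Conjecture 2.2, detection is hard if $\theta=o(\sqrt{\log d/n})$.

### 3.2. Computational Upper Bounds

Let $\widehat C_{ij}$ be the sample mean of $x_ix_j$. We supplement the correlation test of Jin et al. (2020) with analogues of the usual degree and edge-count tests. Reject the null if
$$\max_{i\ne j}\widehat C_{ij}\ge3\rho,\quad\text{or}\quad\max_i\sum_{j\ne i}\widehat C_{ij}\ge3\rho\sqrt d,\quad\text{or}\quad\sum_{i\neq j}\widehat C_{ij}\ge3\rho d.\tag{1}$$

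**Theorem 3.3** (General upper bound). Suppose $\rho\to0$. The test (1) has vanishing risk if
$$\theta\ge12\rho\min\{1,\sqrt d/\Delta,d/m\}\qquad\text{or}\qquad\theta\ge2s/m.$$

**Theorem 3.4** (Dense graphs). Suppose $\rho\to0$, $H$ is dense and $s\to\infty$. For every fixed $c>0$, detection is easy if $\theta\ge c\rho$.

### 3.3. Thresholds for Specific Structures

We call $\bar\theta$ a *computational threshold* if, for every $\varepsilon>0$, detection is hard for $\theta\le d^{-\varepsilon}\bar\theta$ and easy for $\theta\ge d^{\varepsilon}\bar\theta$.

**Corollary 3.5.** Suppose $\rho\to0$ and assume Conjecture 2.1.

(a) If $n\ge d\wedge(m+\Delta^2)$, the computational threshold is $n^{-1/2}\min\{1,\sqrt d/\Delta,d/m\}$.

(b) If $H$ is dense, it is $\min\{n^{-1/2},\ d/(s^2\sqrt n),\ 1/s\}$.

(c) Assume also Conjecture 2.2. Let $H$ be dense, $s\to\infty$ and $s^2\le d^{-\varepsilon}(n\wedge d)$ for a fixed $\varepsilon>0$. Then detection is hard if $\theta=o(\rho)$ and easy if $\theta=\Omega(\rho)$.

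The table gives some cases of (a) and (b).

| Structure | Computational threshold | Further condition |
|---|---|---|
| $s$-clique or $s/4$-nearest neighbor graph | $\min\{n^{-1/2},\,d/(s^2\sqrt n),\,1/s\}$ | none |
| Any $k$-regular graph, including a perfect matching | $n^{-1/2}\min\{1,\,d/(sk)\}$ | $n\ge d\wedge2sk$ |
| $K_{k,s-k}$ with $k\le s/2$ | $n^{-1/2}\min\{1,\,\sqrt d/s,\,d/(sk)\}$ | $n\ge d\wedge2s^2$ |

For cliques in the range of (c), exhaustive search succeeds at $\theta\asymp\rho/\sqrt s$ (Cao et al., 2018). Under Conjecture 2.2, efficient tests therefore need a signal larger by a factor of order $\sqrt s$.

### 3.4. Equivalence with a Gaussian Problem

Let $\mathcal G(J)$ be the law of independent variables $Y_{ij}\sim N(J_{ij},1)$, $i<j$. The next theorem is unconditional, and allows couplings of either sign.

**Theorem 3.6.**

(a) Let $L\ge1$ be an integer and $\lambda\ge26\sqrt{L(n+d)}$. There is an algorithm, independent of $J$ and running in time $\mathrm{poly}(n,d,L)$, that for every $J$ with $\beta(J)\le1/16$ maps $\mathcal G(\lambda J)$ to a law within total variation distance
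$$nd\,(8\beta(J))^L+Ld\,e^{-(n+d)}$$
of $\mathbb P_J^{\otimes n}$.

(b) There is an efficient algorithm, independent of $J$, that maps $\mathbb P_J^{\otimes n}$ to within $O(d^7/\sqrt n)$ of $\mathcal G(\sqrt{n/2}\,J)$ whenever $\max|J_{ij}|\le d/\sqrt n$.

**Corollary 3.7.** The following statements are equivalent.

- **(G)** For every $\varepsilon>0$, testing $\mathcal G(0)$ against $\mathcal G(\mu A)$, with $A$ an unknown $s$-clique, is hard whenever $s^2\le d^{1-\varepsilon}$ and $\mu=o(\sqrt{\log d})$.
- **(I)** For every $\varepsilon>0$ and $q$, detecting an $s$-clique in the Ising model is hard whenever $s^2\le d^{-\varepsilon}(n\wedge d)$ and $\theta=o(\rho)$.

Moreover, for cliques, Theorem 3.2 holds with ordinary planted clique in place of the partite version, at the same edge densities.

## 4. Discussion

Our lower bounds apply to all efficient tests but are conditional, whereas oracle lower bounds are unconditional but apply to a restricted class. Corollary 3.7 shows that an assumption of hidden clique type is necessary for Theorem 3.2(b). For sparse graphs with $n<d\wedge(m+\Delta^2)$, our two bounds need not match, and we do not know whether the term $1/\sqrt m$ can be dropped from $\theta_*$. We also leave open whether ordinary planted clique suffices for every $H$.

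# Appendix

## A. Proof of Theorems 3.1 and 3.2: Computational Lower Bounds

We use one Gaussian operation throughout. If $U\sim N(a,I)$, $\|T\|\le1$ and $Z$ is an independent standard normal vector, then
$$TU+(I-TT^\top)^{1/2}Z\sim N(Ta,I).$$
We call this *measuring $U$ through $T$*. It requires no knowledge of $a$. It remains valid conditionally on $T$ when $T$ is random and independent of $U$. Taking $Ta=(a,\dots,a)/\sqrt k$ *clones* $U$ into $k$ independent copies of $N(a/\sqrt k,I)$.

### A.1. A Markov Chain Driven by Noisy Fields

Let $\sigma=\Phi^{-1}(3/4)>0.674$, and define
$$f(z)=\min\{1,e^{2(z-\sigma^2)}\},\qquad\alpha(h)=\mathbb E f(h+\sigma Z),\quad Z\sim N(0,1).$$
Splitting the expectation at $h+\sigma Z=\sigma^2$ gives
$$\alpha(h)=\Phi(h/\sigma-\sigma)+e^{2h}\Phi(-h/\sigma-\sigma).$$
This formula and the fact that $f$ is $2$-Lipschitz yield
$$\alpha(h)=e^{2h}\alpha(-h),\qquad\alpha(0)=\tfrac12,\qquad|\alpha(h)-\alpha(h')|\le2|h-h'|.\tag{2}$$

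The *ideal chain* for $J$ starts from the uniform law and repeatedly sweeps through the sites in a fixed order. At site $i$ it flips $x_i$ with probability $\alpha(-x_ih_i)$, where $h_i=(Jx)_i$. A flip multiplies $\mathbb P_J(x)$ by $e^{-2x_ih_i}$, so by (2) each update is reversible with respect to $\mathbb P_J$. The update can be performed exactly from a noisy field:
$$\text{given }\widetilde h\sim N(h_i,\sigma^2),\text{ flip }x_i\text{ with probability }f(-x_i\widetilde h).\tag{3}$$

**Lemma A.1.** Let $\beta=\beta(J)\le1/16$.

(i) After $L$ sweeps, the ideal chain is within total variation distance $d(8\beta)^L$ of $\mathbb P_J$.

(ii) Let the rows of $X\in\{\pm1\}^{n\times d}$ be independent ideal chains after any fixed number of updates. For any fixed subspace $E\subseteq\mathbb R^d$ of dimension at most $k$, with probability at least $1-e^{-(n+k)}$,
$$\|Xw\|\le12\sqrt{n+k}\,\|w\|\qquad\text{for all }w\in E.$$

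*Proof.* Let $\pi_i(x)$ be the probability that an update at $i$ produces $+1$. It equals $\alpha(h_i)$ if $x_i=-1$, and $1-\alpha(-h_i)$ if $x_i=1$. By (2), flipping $x_j$ with $j\ne i$ changes $\pi_i$ by at most $4|J_{ij}|$. Flipping $x_i$ changes it by $|\alpha(h_i)+\alpha(-h_i)-1|\le4\beta$. These influences are bounded by the symmetric matrix
$$\Gamma_{ij}=4|J_{ij}|+4\beta\,\mathbf 1\{i=j\}.$$
Its row sums, and hence its operator norm, are at most $8\beta\le1/2$.

(i) Couple the chain with a stationary copy, using a common uniform variable at each update. Let $p_j$ be the current probability of disagreement at $j$. An update at $i$ replaces $p_i$ by at most $\sum_j\Gamma_{ij}p_j\le8\beta\max_jp_j$. Each sweep therefore multiplies $\max_jp_j$ by at most $8\beta$. A union bound over sites gives (i).

(ii) Consider one chain $x^{(0)},\dots,x^{(\tau)}$, with updates at sites $i_1,\dots,i_\tau$. Fix $w$ and put
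$$F_t(x)=\mathbb E\big[\langle w,x^{(\tau)}\rangle\mid x^{(t)}=x\big].$$
Let $\delta^t_j$ be the largest change in $F_t$ caused by flipping coordinate $j$, and let $\kappa_t=\delta^t_{i_t}$. For $i=i_t$,
$$F_{t-1}(x)=\pi_i(x)F_t(x^{i\to+})+(1-\pi_i(x))F_t(x^{i\to-}),$$
where $x^{i\to\pm}$ is $x$ with coordinate $i$ set to $\pm1$. Hence, coordinatewise,
$$\delta^{t-1}\le\delta^t-\kappa_te_{i_t}+\kappa_t\Gamma e_{i_t}.$$
Sum over $t$ and use $\delta_j^\tau=2|w_j|$. The nonnegative vector $\chi=\delta^0+\sum_t\kappa_te_{i_t}$ then satisfies $\chi\le2|w|+\Gamma\chi$. Thus $\|\chi\|\le4\|w\|$.

Reveal the initial spins one at a time, and then the updates. The Doob martingale of $\langle w,x^{(\tau)}\rangle$ has increments whose conditional ranges are at most the $\delta_j^0$ and the $\kappa_t$. Their squares sum to at most $\|\chi\|^2\le16\|w\|^2$. Its mean is zero, by symmetry under $x\mapsto-x$. Hoeffding's lemma gives
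$$\mathbb E\exp\langle w,x^{(\tau)}\rangle\le\exp(2\|w\|^2).$$
By independence of the rows, $\mathbb P(v^\top Xw>t)\le e^{-t^2/8}$ for unit vectors $v,w$. Take $1/4$-nets of the unit spheres of $\mathbb R^n$ and $E$, of sizes at most $9^n$ and $9^k$. The norm of $X$ on $E$ is at most twice the maximum of $v^\top Xw$ over the nets. A union bound with $t=6\sqrt{n+k}$ proves (ii). ∎

### A.2. From Planted Clique to a Gaussian Matrix

Let $b_1,\dots,b_K\in\{b,b+1\}$ and $N=\sum_cb_c\le d$. Index $\mathbb R^N$ by the disjoint union of the cyclic groups $\mathbb Z_{b_c}$. For $y\in\prod_c\mathbb Z_{b_c}$, let $z_y\in\{0,1\}^N$ indicate the element $y_c$ in each part $c$.

**Lemma A.2.** Let $1/d\le p\le1/2$, $r=\lfloor bp/2\rfloor$ and $K=o(r)$. Put
$$\mu=\frac{\log(1/p)}{8\sqrt{\log d}}.\tag{4}$$
There is an efficient map from $\mathrm{PC}(K,r,p)$ to $N\times N$ matrices with the following output laws, up to $o(1)$ in total variation. Under the null the law is $N(0,I)$. Under the alternative it is the mixture of $N(\mu z_yz_y^\top,I)$ over uniform $y$.

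*Proof.* We first supply diagonal entries. Draw independent Bernoulli$(p)$ bits $\xi$ on the $N$ indices, and let $n_c$ be the number of ones in part $c$. By Chebyshev's inequality, all $n_c\ge r$ except with probability at most $4K/(bp)=o(1)$. On this event, map each input part by a uniform injection into the ones of the corresponding part. Fill all remaining pairs with independent Bernoulli$(p)$ bits, and put $\xi$ on the diagonal.

Under the null, the bits on and above the diagonal are independent Bernoulli$(p)$, up to the failure probability. Under the alternative, compare the output with the model in which $y$ is uniform and all bits on the support of $z_yz_y^\top$ are forced to one. In both models, $y$ given $\xi$ is uniform among the ones of each part. The other bits have the same law given $(\xi,y)$. The only difference is that, in the comparison model, the law of $\xi$ is reweighted by $\prod_cn_c/(b_cp)$. This weight has mean one and variance at most
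$$(1+1/(bp))^K-1=o(1).$$
The two models are therefore within $o(1)$ in total variation.

Next we convert bits to Gaussians. Let $\mu_0=8\mu/5$ and $\tau=2\sqrt{\log d}$. Let $g_1$ be the density of $N(\mu_0,1)$ conditioned to be at most $\mu_0+\tau$. Then
$$g_1/\phi\le e^{\mu_0\tau+\mu_0^2/2}/\Phi(\tau)\le\sqrt2\,p^{-0.42}\le1/p.$$
Thus $g_0=(\phi-pg_1)/(1-p)$ is a density. It can be sampled by rejection from $\phi$, with acceptance probability $1-p\ge 1/2$. Stopping after $d$ trials adds exponentially small error.

Replace each bit equal to $j\in\{0,1\}$ by an independent draw from $g_j$. A Bernoulli$(p)$ bit becomes $N(0,1)$. Each of the at most $K^2\le d$ forced bits becomes $N(\mu_0,1)$ up to error $1-\Phi(\tau)\le d^{-2}$. Finally, measure through the map that sends an upper triangle to $5/8$ times its symmetric completion. This map has norm at most $5\sqrt2/8<1$. ∎

### A.3. Partitioning the Graph

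Add isolated vertices to $H$ until it has $D$ vertices, where $s\le D\le d$, and let $A$ be its adjacency matrix. Given a partition into classes $V_1,\dots,V_Q$, let $A_{uv}$ be the $V_u\times V_v$ block. Let $M$ be the largest sum of entries in a block.

**Lemma A.3.** Let $1\le Q\le D$ and $b=\lfloor D/Q\rfloor$. Let $\eta>1$, and let $t$ be a positive integer with $\eta^t>Q^2$. There is a partition into $Q$ classes of size $b$ or $b+1$ such that
$$M\le32t^2\Big(1+\frac{\eta\Delta}Q+\frac{\eta m}{Q^2}\Big).$$

*Proof.* Choose the partition uniformly and fix $W=V_u\cup V_v$. Any $j$ given vertices all lie in $W$ with probability at most $(4/Q)^j$.

Call a sequence of $t$ edges *fresh* if each edge has an endpoint outside all earlier edges. Each successive edge adds one new vertex, in at most $2t\Delta$ ways, or two, in at most $m$ ways. The expected number of fresh sequences inside $W$ is therefore at most $x^t$, where $x=8t\Delta/Q+16m/Q^2$.

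A set of at most $2t$ vertices spans at most $2t^2$ edges. So if $W$ spans more than $2t^2+\eta x$ edges, it contains at least $(\eta x)^t$ fresh sequences. By Markov's inequality this has probability at most $\eta^{-t}$. A union bound over $u,v$ gives a partition with $M\le2(2t^2+\eta x)$. ∎

### A.4. From the Gaussian Matrix to Ising Samples

Collect the classes into $K$ nonempty *groups*, each consisting of at most $\ell$ classes of equal size. Let $c(u)$ be the group of class $u$, let $b_c$ be the class size in group $c$, and put $N=\sum_cb_c$. Identify $V_u$ with $\mathbb Z_{b_{c(u)}}$. For $y\in\prod_c\mathbb Z_{b_c}$, define
$$A^y_{uv}(i,j)=A_{uv}(i-y_{c(u)},\,j-y_{c(v)}).$$
This relabels the vertices within each class, so $A^y$ is a copy of $H$.

**Lemma A.4.** Suppose $\theta\Delta\le1/16$ and
$$51\,\theta\ell M\sqrt{L(n+N)}\le\mu.\tag{5}$$
There is a map, running in time $\mathrm{poly}(n,d,\ell,L)$, that sends $N(0,I)$ to $\mathbb P_0^{\otimes n}$ and sends $N(\mu z_yz_y^\top,I)$ to $\mathbb P_{\theta A^y}^{\otimes n}$ for every $y$. Its total variation error is at most
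$$nD(8\theta\Delta)^L+2LD\,e^{-N}.$$

*Proof.* We work on $D$ sites and append $d-D$ independent uniform spins at the end. We describe the means under the alternative. Under the null they are all zero, and the same argument applies with $J=0$.

*Convolution maps.* Write $*$ for cyclic convolution in both indices. Convolving $A_{uv}$ with the indicator of $(y_{c(u)},y_{c(v)})$ gives $A^y_{uv}$. By the triangle inequality, convolution with $A_{uv}$ has operator norm at most $M$.

For a class $v$ in group $c$, define $S_v:\mathbb R^{N\times b_c}\to\mathbb R^{D\times b_c}$ as follows. If $G$ has row blocks $G_1,\dots,G_K$, then row block $u$ of $S_vG$ is $A_{uv}*G_{c(u)}$ for $u\ne v$, and is zero for $u=v$. Each input block is used at most $\ell$ times, so $\|S_v\|\le\sqrt\ell M$.

*The algorithm.* Clone the input into $2\ell L$ copies, each with signal $\mu'=\mu/\sqrt{2\ell L}$. For each sweep and each class $v$, reserve column block $c(v)$ from two of the copies. No block needs to be reserved twice, so the reserved blocks are independent.

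Put $\sigma'=\sigma/\sqrt2$, and initialize $X\in\{\pm1\}^{n\times D}$ uniformly. Perform $L$ sweeps, visiting the classes in order. For class $v$, do the following.

1. Measure its first reserved block through $G\mapsto\theta X(S_vG)/(\sigma'\mu')$, and multiply by $\sigma'$. For each row $x$ of $X$ and each $j\in V_v$, this gives $\theta\sum_{i\notin V_v}A^y_{ij}x_i$ plus independent $N(0,\sigma^2/2)$ noise.
2. Take row block $c(v)$ of its second reserved block, and measure it through $G\mapsto A_{vv}*G/M$. The result $U$ has law $N(\mu'A_{vv}^y/M,I)$.
3. Visit the sites $j\in V_v$ in order. Let $X_v$ be the current submatrix of $X$ with columns in $V_v$. Measure column $j$ of $U$ through $\theta MX_v/(\sigma'\mu')$, and multiply by $\sigma'$. Add column $j$ from step 1. Use the resulting vector in (3) to update site $j$ in every row.

Abort if any map to be applied has norm greater than one.

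The spins outside $V_v$ do not change during step 3. Each column from steps 1 and 2 is used exactly once. Hence, conditionally on the trajectory so far, the vector used at site $j$ has law $N(\theta XA^ye_j,\sigma^2I_n)$. Until it aborts, the algorithm can therefore be coupled exactly with $n$ independent ideal chains for $J=\theta A^y$.

*Probability of aborting.* The abort conditions depend only on the current $X$, so we may bound their probability for the ideal chains. Put $B=12\sqrt{n+2N}$.

The map $S_v$ commutes with cyclic shifts of the columns. After a unitary Fourier transform in the column index, it acts on each frequency $\omega$ by a fixed complex $D\times N$ matrix $S_{v,\omega}$ of norm at most $\sqrt\ell M$. Left multiplication by $X$ does not mix frequencies. Thus
$$\|G\mapsto X(S_vG)\|=\max_\omega\|XS_{v,\omega}\|.$$
The real and imaginary parts of the columns of $S_{v,\omega}$ span a fixed real subspace of dimension at most $2N$. By Lemma A.1(ii), $\|XS_{v,\omega}\|\le\sqrt\ell MB$ except with probability $e^{-(n+2N)}$. The same lemma gives $\|X_v\|\le B$ with the same exceptional probability.

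There are $2LD$ such events in all. When they hold, no abort occurs, because (5) implies $\theta\sqrt\ell MB\le\sigma'\mu'$. Adding the mixing error from Lemma A.1(i) for the $n$ rows completes the proof. ∎

### A.5. Choice of Parameters

Put
$$\eta=d^{\varepsilon/10},\quad L=\lceil3(q+2)/\varepsilon\rceil,\quad\nu=m+\Delta^2,\quad\Lambda=1+\frac\Delta{\sqrt d}+\frac md.$$
Then
$$\Lambda^2\ge\nu/d,\qquad\Lambda\sqrt n+\sqrt\nu\asymp1/\theta_*.\tag{6}$$
Implicit constants below depend only on $\varepsilon$ and $q$, and $d$ is large. We apply Lemma A.3 with $t=\lceil21/\varepsilon\rceil$. In each of two cases we arrange that $K\le b/\eta$.

*Case 1: $\nu\le d/\eta^4$.* Take $Q=\lceil\eta\sqrt\nu\rceil$, $b=\lceil\eta Q\rceil$ and $D=Qb$. Then $s\le2m\le D\le8\eta^3\nu\le d$. Let each class be its own group, so that $\ell=1$, $K=Q\le b/\eta$ and $N=D$. Lemma A.3 gives $M\lesssim1$. Hence
$$\ell M\sqrt{n+N}\lesssim\sqrt{n+\eta^3\nu}.\tag{7}$$

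*Case 2: $\nu>d/\eta^4$.* Let $Q_0=\Lambda d/\sqrt\nu$. By (6) and $m\le d^2$, we have $\sqrt d\le Q_0\le3d$. Take $D=d$ and $Q=\lceil Q_0/\eta^2\rceil\asymp Q_0/\eta^2$. Then $b\asymp d/Q\gtrsim\eta^2$.

Let $\ell=\lceil2\eta Q/b\rceil$, and group the classes of the two sizes separately. This gives
$$K\le Q/\ell+2\le b/(2\eta)+2\le b/\eta.$$
Since $Q^2/d\ge\eta^{-4}$, we have $\ell\lesssim\eta^4Q^2/d$. Also $\Lambda d\le2(d+\nu)\lesssim\eta^4\nu$, and therefore
$$\frac{Q^2}d\lesssim\Lambda\,\frac{\Lambda d}{\eta^4\nu}\lesssim\Lambda,\qquad\frac{\Delta Q}d\lesssim\frac{\Delta\Lambda}{\sqrt\nu}\le\Lambda.$$
Lemma A.3 now yields
$$\ell M\lesssim\eta^5\Big(\frac{Q^2}d+\frac{\Delta Q}d+\frac md\Big)\lesssim\eta^5\Lambda.$$
Finally, $N\lesssim b^2\lesssim\eta^4\nu/\Lambda^2$. Hence
$$\ell M\sqrt{n+N}\lesssim\eta^7(\Lambda\sqrt n+\sqrt\nu).\tag{8}$$

*The source instance.* In either case, let $\eta^{-1/2}\le p\le1/2$ and $r=\lfloor bp/2\rfloor$. From $1\le K\le b/\eta$ we obtain
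$$\eta^{1/2}/4\le r\le d,\qquad K/r\le4\eta^{-1/2}\le r^{-\varepsilon/30}.$$
So $K\le r^{1-\varepsilon/30}$, and time polynomial in $d$ is polynomial in $r$.

Under the hypotheses of either theorem, $8\theta\Delta\le d^{-\varepsilon/3}$. Since also $N\ge b\ge\eta$, the error in Lemma A.4 is $o(1)$. Suppose that (5) holds with $\mu$ given by (4). Then Lemmas A.2 and A.4 turn any efficient Ising test $\psi$ into an efficient test for $\mathrm{PC}(K,r,p)$ with risk at most $R_n(\psi)+o(1)$. It remains to check (5).

*Proof of Theorem 3.1.* Take $p=1/2$. By (6), (7) and (8), the left side of (5) is $O(\eta^7\theta/\theta_*)=O(\eta^{-3})$. The right side has order $(\log d)^{-1/2}$. Thus (5) holds, and Conjecture 2.1 gives the claim. ∎

*Proof of Theorem 3.2.* Case 1 applies, and $\eta^3\nu\le n$. By (7), there is a constant $C=C(\varepsilon,q)$ such that (5) holds whenever
$$C\theta\sqrt{n\log d}\le\log(1/p).$$
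Taking $p=1/2$ proves (a). For (b), take $p=\min\{1/2,\exp(-C\theta\sqrt{n\log d})\}$. Since $\theta=o(\rho)$, we have $p=d^{-o(1)}=r^{-o(1)}$, and Conjecture 2.2 applies. ∎

## B. Proof of Computational Upper Bounds

Write $C_{ij}=\mathbb E x_ix_j$. We use two classical facts about zero-field ferromagnets. Correlations are nonnegative and increase with the couplings (Griffiths, 1967), so $C_{ij}\ge\tanh\theta$ on every edge. Also (Lebowitz, 1974),
$$\mathbb E x_ix_jx_kx_l\le C_{ij}C_{kl}+C_{ik}C_{jl}+C_{il}C_{jk}.$$
Summing over all indices shows that $S=\sum_ix_i$ satisfies $\mathrm{Var}(S^2)\le2(\mathbb ES^2)^2$.

### B.1. Proof of Theorem 3.3: General Upper Bound

Under the null, for fixed $i$, the products $x_ix_j$ with $j\ne i$ are independent uniform signs. By Hoeffding's inequality, each entry and each row sum in (1) exceeds its threshold with probability at most $d^{-9/2}$. The last statistic has mean zero and variance at most $2d^2/n$. A union bound and Chebyshev's inequality show that the type I error is $O(1/\log d)$.

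Under an alternative, let $W=\sum_{i\ne j}C_{ij}=\mathbb ES^2-d$. Suppose first that $W\ge6\rho d$. The last statistic then falls below $W/2$ with probability at most
$$\frac{8(d+W)^2}{nW^2}=O(1/\log d).$$

Now suppose $W<6\rho d$, so that $\mathbb ES^2\le2d$ for large $d$. Each $\widehat C_{ij}$ has variance at most $1/n$. Each row sum has variance $\mathrm{Var}(x_iS)/n\le2d/n$. By Chebyshev's inequality, it suffices to find an entry with mean at least $6\rho$ or a row sum with mean at least $6\rho\sqrt d$.

Since $\tanh x\ge x/2$ on $[0,1]$, the first condition of the theorem gives
$$\tanh\theta\ge6\rho\min\{1,\sqrt d/\Delta,d/m\}.$$
The minimum cannot equal $d/m$, because $W\ge2m\tanh\theta$. If it equals $1$, any edge supplies the required entry. If it equals $\sqrt d/\Delta$, a vertex of degree $\Delta$ supplies the required row.

For the second condition, let $F(\theta)=\log\mathbb E_0\exp(\theta\sum_{ij\in E(H)}x_ix_j)$. This function is convex with $F(0)=0$. The all-plus configuration gives $F(\theta)\ge\theta m-s\log2$. For $\theta\ge2s/m$,
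$$\sum_{ij\in E(H)}C_{ij}=F'(\theta)\ge F(\theta)/\theta\ge m/2.$$
Some edge therefore has $C_{ij}\ge1/2\ge6\rho$. ∎

### B.2. Proof of Theorem 3.4: Upper Bound for Dense Graphs

Fix an integer $t>96/c^2$. A graph on $s$ vertices without $K_{t,t}$ has $O_t(s^{2-1/t})$ edges (Kővári et al., 1954). Hence $H$ eventually contains $K_{t,t}$. Reject the null if some disjoint $t$-sets $U,V$ satisfy
$$\frac1t\sum_{i\in U,\,j\in V}\widehat C_{ij}\ge\frac{ct\rho}4.$$
There are at most $d^{2t}$ pairs, so the test is efficient.

Each statistic averages $n$ independent terms bounded by $t$. Under the null these have mean zero and variance one. Bernstein's inequality bounds the type I error by $d^{2t-c^2t^2/48}=o(1)$. Under the alternative, the statistic for a copy of $K_{t,t}$ has mean at least $t\tanh(c\rho)\ge ct\rho/2$ and variance at most $t^2/n$. The type II error is at most $16/(c^2\log d)$. ∎

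### B.3. Proof of Corollary 3.5: Thresholds

If $n\ge d\wedge\nu$, then $\sqrt\nu\le\Lambda\sqrt n$ by (6) and $\Lambda\ge1$. Hence $\theta_*\asymp1/(\Lambda\sqrt n)$, and Theorems 3.1 and 3.3 give (a).

For dense graphs, $m\asymp s^2$, $\Delta\asymp s$ and $2s/m\asymp1/s$. Also $\sqrt d/s\ge\min\{1,d/s^2\}$. The same two theorems give (b). Part (c) follows from Theorem 3.2(b), applied with $\varepsilon/2$, and Theorem 3.4. ∎

## C. Proof of Theorem 3.6 and Corollary 3.7: Gaussian Equivalence

*Proof of Theorem 3.6(a).* Measure the input through the map that sends an upper triangle to its symmetric completion divided by $\sqrt2$. Clone the result $L$ times. This gives $L$ independent matrices with law $N(\lambda J/\sqrt{2L},I)$.

Initialize $X\in\{\pm1\}^{n\times d}$ uniformly. At site $i$ of sweep $t$, measure column $i$ of matrix $t$ through $\sqrt{2L}\,X/(\sigma\lambda)$, aborting if this map has norm greater than one. Multiplying the result by $\sigma$ gives a draw from $N(XJe_i,\sigma^2I_n)$. Apply (3) in every row.

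Until an abort, the rows are independent ideal chains. An abort requires $\|X\|>\sigma\lambda/\sqrt{2L}\ge12\sqrt{n+d}$. Lemma A.1 and a union bound over the $Ld$ updates give the stated error. ∎

*Proof of Theorem 3.6(b).* We use Lindeberg's replacement argument. Put $\xi(x)=(x_ix_j)_{i<j}$, and view $J$ as a vector indexed by the same pairs. From samples $x^1,\dots,x^n$, output
$$\frac1{\sqrt2}\Big(\frac1{\sqrt n}\sum_{k=1}^n\xi(x^k)+Z\Big),\qquad Z\sim N(0,I).$$
Replacing every $\xi(x^k)$ by an independent $N(J,I)$ vector would give exactly $\mathcal G(\sqrt{n/2}\,J)$.

We may assume $\delta=d^3/\sqrt n\le1$. Since $\|J\|_1\le\delta$, the density $d\mathbb P_J/d\mathbb P_0$ equals $1+\langle J,\xi\rangle+O(\delta^2)$ uniformly. The coordinates of $\xi$ are centered and orthonormal under $\mathbb P_0$, and $\|\xi\|\le d$. Hence the means of $\xi$ under $\mathbb P_J$ and of $N(J,I)$ differ by $O(d\delta^2)$. Their second moment matrices differ by $O(d^2\delta)$ in nuclear norm. Both vectors have third absolute moment $O(d^3)$.

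For any measurable $\psi$ with values in $[0,1]$, the function $v\mapsto\mathbb E\psi(v+Z)$ has directional derivatives of orders one to three bounded by absolute constants. Replace the summands one at a time and apply Taylor's theorem. The total change in expectation is at most
$$n\cdot O\Big(\frac{d\delta^2}{\sqrt n}+\frac{d^2\delta}n+\frac{d^3}{n^{3/2}}\Big)=O\Big(\frac{d^7}{\sqrt n}\Big).\qquad∎$$

*Proof of Corollary 3.7.* Assume (G), and take parameters as in (I). Let $D=n\wedge d$, so that $D\ge d^\varepsilon$ and $s^2\le D^{1-\varepsilon}$. Apply Theorem 3.6(a) in dimension $D$, with $L=\lceil3(q+2)/\varepsilon\rceil$ and $\lambda=26\sqrt{2Ln}$. Append $d-D$ uniform spins. Since $8\theta s\le d^{-\varepsilon/3}$ for large $d$, the error is $o(1)$. The source signal is $\lambda\theta=o(\sqrt{\log D})$, so (I) follows.

Conversely, take parameters as in (G), and set $n=d^{15}$ and $\theta=\mu\sqrt{2/n}=o(\rho)$. By Theorem 3.6(b), an efficient Gaussian test yields an efficient Ising test with the same risk up to $o(1)$. Thus (I) implies (G).

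For the last assertion, start from an ordinary planted $s$-clique instance on $D=n\wedge d$ vertices with density $p\in[1/d,1/2]$. Apply only the conversion of bits to Gaussians from Lemma A.2. Up to $o(1)$, this gives $\mathcal G(0)$ or $\mathcal G(\mu_0A)$, where $\mu_0=\log(1/p)/(5\sqrt{\log d})$. Theorem 3.6(a) applies with $\lambda=\mu_0/\theta$ as soon as
$$130\sqrt{2L}\;\theta\sqrt{n\log d}\le\log(1/p).$$
Choosing $p$ as in the proof of Theorem 3.2 completes the argument. ∎
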